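\documentclass[aps,prx,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}

\begin{document}

\title{An Information Criterion for Local Multiscale Generative Modeling of Lattice Gibbs Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generative models guided by the renormalization group (RG) build long-range structure from local operations performed scale by scale. Their guarantees typically assume that a chosen RG flow stays local. We ask when \emph{any} such model exists, for a Gibbs distribution with finitely many spin values and an arbitrary nearest-neighbor action on a $d$-dimensional torus of side $L$. Let $K$ bound, with high probability, the number of bits that a block shares with sites at a distance comparable to its size, given any set of observed spins. We prove that the distribution and all its conditional (inpainting) versions have local multiscale generators of polylogarithmic width and range if and only if $K$ is polylogarithmic. The same criterion governs cascades of local Lipschitz flows. When it holds, a generator of constant range can be learned from the action and from samples in quasi-polynomial time, and each new sample then costs a nearly linear number of table lookups. In two dimensions we also characterize plain generation, by the unconditional information between the diagonal and the boundary of a square, and training takes polynomial time when this information is logarithmic. Thus, if a planar nearest-neighbor action has polylogarithmic multiscale generators at all, then such generators can be learned. No assumption on an RG trajectory is used.
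\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}

A generative model that reads only small patches is cheap to evaluate, but it has difficulty coordinating distant regions. Multiscale models address this by generating a coarse description first and refining it locally \cite{guth,marchand}. Masuki and Ashida \cite{MA} gave the idea a precise form in renormalization group flow matching (RGFM), which takes the Polchinski flow as the probability path of flow matching \cite{lipman}. They showed that the velocity field at wavenumber scale $\Lambda$ can be replaced by one of range $O(\Lambda^{-1}\ln(L/\varepsilon))$, at a cost $\varepsilon$ in Wasserstein distance.

Their theorem assumes that the effective interaction remains quasi-local along the whole flow, that any latent variables remain locally predictable, and that the local velocity fields are Lipschitz. These are properties of one particular RG trajectory. They are hard to verify, and coarse-graining is known to be able to destroy locality \cite{EFS}. When they fail, one does not learn whether the obstacle lies in the data or in the choice of RG. This leaves a more basic question. For which local actions does some local multiscale generator exist, and can it be found?

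At a single scale, much is known. Strong spatial mixing \cite{DS} is essentially equivalent to local sampling under all boundary conditions \cite{FY}, and on planar squares it follows from a bulk condition \cite{MOS}. Conditional mutual information controls local denoising \cite{hu1}, and states with a shallow, locally reversible preparation can be learned \cite{hu2}. Critical and ordered systems call for many scales. For these, mutual information has been proposed as a principle for choosing block variables \cite{KJR,leng}, and its conditional version has been studied in hierarchical models \cite{chen}. Tensor network renormalization \cite{LN} has nonnegative versions, which produce stochastic multiscale circuits \cite{vidal,bal}, and versions with unbiased random truncation \cite{ferris,huggins}. These last methods are the closest to our construction. To our knowledge, none of these works gives a necessary and sufficient condition for multiscale generation, or a training guarantee for general local actions.

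In this work we give both. We use several established tools: recursively constructed unbiased weights, as in nested sequential Monte Carlo \cite{NLS}; the balance heuristic for combining proposals \cite{VG}; and the truncation argument that links sample size to information \cite{wyner,CD}. Our planar geometry is that of Ref.~\cite{LN}, and our lower bound adapts the causal-cone argument for multiscale circuits \cite{vidal}.

\subsection{Summary of the main results}

A local multiscale generator is described by two numbers. Its \emph{width} $b$ is the number of bits stored per block at each scale. Its \emph{range} $r$ is the distance, in units of the block size, over which a block can affect the output. We compare these with a property of the data alone, the \emph{block information} $K$. Below, polylogarithmic means bounded by a power of $\log(L/\varepsilon)$, where $\varepsilon$ is the error tolerance.

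\medskip
\noindent\textit{Information criterion (informal).---For a nearest-neighbor action with finitely many spin values, in any dimension, generators of polylogarithmic width and range exist for every inpainting mask if and only if $K$ is polylogarithmic. Quantitatively, with suitably matched tolerances, such generators must satisfy}
\begin{equation}
K=O\big(r^d\,b\log L+\log(1/\varepsilon)\big),
\end{equation}
\textit{while the action and independent samples suffice to construct generators with}
\begin{equation}
r=O(1),\qquad b=O\big(K+\log(L/\varepsilon)\big)
\end{equation}
\textit{in time $2^{O(b\log L)}$. For $d=2$, the same statements hold for generation without masks, with $K$ replaced by an unconditional quantity $K^\diamond$ and with training time $2^{O(b)}$.}
\medskip

The action may be disordered or frustrated, and it may contain hard constraints. The criterion concerns only typical configurations, so no control of worst-case boundary conditions is required. The resulting generators can be implemented by flow matching, with patches of constant size and $O(b)$ channels.

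The proof constructs an RG adapted to the data. A block variable is a label pointing into a short list of microscopic patterns. Merging blocks multiplies the lengths of their lists, and we use training samples to shorten the merged list again. The main difficulty is that shortening distorts the distribution, so one might expect to need a new hypothesis at every scale. We avoid this by giving the patterns unbiased random weights and measuring each error against the original distribution, outside a neighborhood of the block. The error then grows by only a constant factor per scale, regardless of the length of the lists.

Section~\ref{sec:def} defines the generators and the information measures. Section~\ref{sec:weights} develops the shortening step, and Sec.~\ref{sec:main} states and proves the main theorems. Examples are given in Sec.~\ref{sec:ex} and limitations in Sec.~\ref{sec:disc}. The Appendix treats continuous flows.

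\section{Local multiscale generators and block information}\label{sec:def}

\subsection{Data distributions}

Let $\Omega=(\mathbb Z/L\mathbb Z)^d$ with $L=2^m\ge8$, equipped with the maximum distance. The data distribution is
\begin{equation}\label{eq:gibbs}
\mu(\sigma)=\frac1Z\prod_{\langle xy\rangle}\psi_{xy}(\sigma_x,\sigma_y),\qquad \sigma\in\{1,\dots,q\}^\Omega,
\end{equation}
where the nearest-neighbor factors $\psi_{xy}\ge0$ are arbitrary and $Z>0$. We also write $\mu$ for its marginals and conditionals. Algorithms are given the factors but not $Z$. Real arithmetic and table lookups have unit cost, logarithms are to base two, and implied constants depend only on $d$ unless stated otherwise.

For sets of sites $A,C,S$, the information density is the random variable
\begin{equation}
\imath(A;C|S)=\log\frac{\mu(\sigma_A|\sigma_C,\sigma_S)}{\mu(\sigma_A|\sigma_S)},\qquad \sigma\sim\mu .
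\end{equation}
It is symmetric in $A$ and $C$, and its mean is the conditional mutual information. We omit $S$ when it is empty.

\begin{definition}\label{def:K}
Block information.---Call $A$ and $C$ separated if $A$ lies in a cube, of some side $\ell$, whose distance from $C$ is at least $\ell/3$. Let $K(\delta)$ be the least integer $K\ge0$ such that $\mu\{\imath(A;C|S)>K\}\le\delta$ for all separated $A,C$ and all $S$.
\end{definition}

For $d=2$, let $G_0$ be the unit grid, viewed as a union of lines. Let $G_j$ be its image under rotation by $j\pi/4$ and dilation by $2^{j/2}$, for $0\le j\le J=2m-2$. An open edge of $G_j$ is a \emph{segment of level} $j$. For $j\ge1$, each open face of $G_{j-1}$ meets $G_j$ in exactly one segment $e$, which is a diagonal of that face. We call the face the \emph{diamond} $D_e$. When a planar set indexes spins, it stands for the sites it contains.

\begin{definition}
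Diagonal information.---Let $K^\diamond(\delta)$ be the least integer $K\ge0$ such that $\mu\{\imath(e;\Omega\setminus D_e)>K\}\le\delta$ for every segment $e$ of level at least two.
\end{definition}

Segments of lower level contain no sites. By the Markov property, $\Omega\setminus D_e$ may be replaced here by the boundary of $D_e$.

\subsection{Multiscale networks and flow cascades}

A dyadic cube of side $2^k$ is a cell of the standard partition of $\Omega$ into cubes of that side. We write $3c$ and $5c$ for the concentric enlargements of a cube $c$ by factors three and five.

\begin{definition}
Multiscale network.---A multiscale network of width $b$ and range $r\ge1$ is a Bayesian network whose nodes are bit strings attached to dyadic cubes, with one output node for each spin. The nodes attached to any one cube hold at most $b$ bits in total. A node attached to a cube of side $2^k$ can be an ancestor of $\sigma_x$ only if $x$ is within distance $r2^k$ of that cube. Every node counts as its own ancestor. The error of the network is the total variation distance between its output law and the target.
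\end{definition}

The conditional probability tables, the depth, and the connections between scales are otherwise unrestricted. The continuous counterpart is modeled on the rescaled flow of Ref.~\cite{MA}, with local upsampling and several channels.

\begin{definition}
Flow cascade.---A flow cascade with $h$ channels, radius $r\ge1$ and Lipschitz constant $\lambda$ has stages $k=m,\dots,0$. At stage $k$, each dyadic cube of side $2^k$ carries a vector in $\mathbb R^h$. Each coordinate is initially copied from the parent cube or drawn as a fresh standard Gaussian. The field then follows $\dot\phi=v_k(\phi,t)$ for unit time. The velocity at a cube depends only on cubes at most $r$ steps away, $v_k$ is $\lambda$-Lipschitz in the maximum norm, and $\|v_k(0,t)\|_\infty\le\lambda$.

Spin values are coded as distinct strings of signs. The error is at most $\varepsilon$ if, in some coupling with the target, designated output channels are all within $1/2$ of this code with probability at least $1-\varepsilon$.
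\end{definition}

By Markov's inequality, a $2$-Wasserstein distance of at most $\sqrt\varepsilon/2$ implies error at most $\varepsilon$.

A \emph{mask} is a set $M$ of observed sites. A generator for the mask $M$ assigns to each value of $\sigma_M$ a network or cascade with target $\mu(\cdot|\sigma_M)$. Its error is averaged over $\sigma_M\sim\mu$. Plain generation is the case $M=\emptyset$.

\section{Learning block variables}\label{sec:weights}

\subsection{Random weights}

Let $\mathcal D$ denote the training data, which are independent samples from $\mu$. The symbol $\E$ averages over $\mathcal D$ and the random choices of the algorithm. For a signed measure $\nu$, let $\|\nu\|_O$ be the $\ell^1$ norm of its marginal on a set $O$ of sites. This norm is nondecreasing in $O$.

\begin{definition}
Weight and its error.---A weight is a random function $w(\sigma)\ge0$ such that $\E[w(\sigma)|\mathcal D]=1$ for every $\sigma$. It reads $X$ if it depends only on $\sigma_X$. Its error on $O$ is
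\begin{equation}
\Delta(w|O)=\E\|\mu w-\mu\|_O .
\end{equation}
Weights are called independent if they are conditionally independent given $\mathcal D$.
\end{definition}

A weight supported on a few patterns of a block changes $\mu$ drastically inside that block. Its error far from the block can nevertheless be small, and such errors add.

\begin{lemma}\label{lem:prod}
Products of weights.---Let $w_0,\dots,w_p$ be independent weights. For $1\le j\le p$, suppose that $O_j\supset O$ and that $w_0,\dots,w_{j-1}$ read $O_j$. Then
\begin{equation}
\E\|\mu w_0w_1\cdots w_p-\mu w_0\|_O\le\sum_{j=1}^p\Delta(w_j|O_j).
\end{equation}
\end{lemma}

\begin{proof}
Put $w_{<j}=w_0\cdots w_{j-1}$. The difference is the sum of the measures $\mu w_{<j}(w_j-1)$, and
\[
\|\mu w_{<j}(w_j-1)\|_O\le\sum_{\sigma_{O_j}}w_{<j}(\sigma_{O_j})\Big|\sum_{\sigma_{\Omega\setminus O_j}}\mu(\sigma)\big(w_j(\sigma)-1\big)\Big| .
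\]
Given $\mathcal D$ and $w_j$, the factor $w_{<j}$ has mean one.
\end{proof}

\subsection{Shortening a list with training samples}

Given $K\ge0$ and $0<\delta<1$, we set
\begin{equation}\label{eq:n}
n=\lceil2^{2K+4}\delta^{-3}\rceil,\qquad N=\max(n+1,q).
\end{equation}
Let $A,S,F$ be disjoint sets of sites, and write $x=\sigma_A$, $s=\sigma_S$ and $u=\sigma_F$. Here $A$ is the block, $S$ contains spins that are already known, and $F$ is far away. A weight $W$ reading $A\cup S$ supplies a long list of candidates for $x$. A second weight $V$ makes the sum over the remaining sites computable.

\medskip
\noindent\textbf{Algorithm 1.} Shortening $W$, given the restrictions $u^1,\dots,u^n$ of $n$ training samples to $F$. The following is done for each value $s$.
\begin{enumerate}
\item Define
\begin{equation}\label{eq:g}
\hat\mu(x,s,u)=\sum_{\sigma_{\Omega\setminus(A\cup S\cup F)}}\mu(\sigma)V(\sigma),\qquad
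g(x|s,u)=\frac{W(x,s)\,\hat\mu(x,s,u)}{\sum_{x'}W(x',s)\,\hat\mu(x',s,u)} .
\end{equation}
Let $g_0(\cdot|s)$ be uniform on the support of $W(\cdot,s)$.
\item Independently draw $x^0\sim g_0(\cdot|s)$ and $x^i\sim g(\cdot|s,u^i)$ for $1\le i\le n$. If one of these laws is undefined, set it to zero and skip its draw.
\item Put $G(x|s)=g_0(x|s)+\sum_{i=1}^n g(x|s,u^i)$ and return
\begin{equation}
w(x,s)=W(x,s)\,\frac{\#\{i:x^i=x\}}{G(x|s)},
\end{equation}
with $w=0$ wherever $W=0$.
\end{enumerate}

The unknown $Z$ cancels in $g$. The draws for a given $s$ are made only when that value is first queried, and are then stored.

\begin{proposition}\label{prop:short}
Error of the shortened weight.---Let $O\supset S\cup F$ be disjoint from $A$. Let $W,V$ be independent weights, with $W$ reading $A\cup S$ and
\[
\Delta(W|O)\le\eta,\qquad\Delta(V|A\cup S\cup F)\le\eta .
\]
Suppose that the batch $(u^i)$ is independent of $(W,V)$, and that each of $\imath(A;O|S)$ and $\imath(A\cup S;F)$ exceeds $K$ with probability at most $\delta$. Then $w$ is a weight reading $A\cup S$, each $w(\cdot,s)$ has at most $n+1$ nonzero values, and
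\begin{equation}\label{eq:short}
\Delta(w|O)\le21\eta+13\delta .
\end{equation}
\end{proposition}

\begin{proof}
The expected number of draws equal to $x$ is $G(x|s)$, which is positive on the support of $W$. Hence $\E[w|W,V,\mathcal D]=W$, and only Eq.~\eqref{eq:short} needs proof.

\emph{Step 1: reduction to underrepresented patterns.} Write $y=\sigma_O$, which includes $s$. Call $(x,y)$ \emph{heavy} if
\[
W(x,s)\,\mu(x|y)>\delta^2G(x|s),
\]
and \emph{light} otherwise. Fix $W,V,\mathcal D$ and $y$. The light part of $\sum_x\mu(x|y)w(x,s)$ equals $\sum_if(x^i)$, where $f=\mu(x|y)W/G\le\delta^2$ on light pairs and $f=0$ elsewhere. Its variance is at most
\[
\sum_xG(x|s)f(x)^2\le\delta^2\sum_x\mu(x|y)W(x,s),
\]
and the right side has mean $\delta^2$. On heavy pairs we use $|w-W|\le w+W$. It follows that
\begin{equation}\label{eq:heavy}
\Delta(w|O)\le\eta+\E\|\mu(w-W)\|_O\le\eta+\delta+2\,\mathbb P^*(\text{heavy}).
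\end{equation}
Here $\mathbb P^*$ is obtained by drawing a test configuration $\sigma\sim\mu$ independently of the algorithm and tilting the joint law by $W(\sigma)$. Under $\mathbb P^*$, the law of $\sigma$ is still $\mu$. The $u^i$ are still independent samples, independent of $(\sigma,W,V)$.

\emph{Step 2: the environment of the test configuration proposes its pattern often enough.} Call $u$ \emph{useful} for $(x,s)$ if
\begin{equation}\label{eq:useful}
\mu(u|x,s)\le2^K\mu(u)\qquad\text{and}\qquad g(x|s,u)\ge\tfrac{\delta}{4}\,W(x,s)\,\mu(x|s).
\end{equation}
Let $\rho(s,u)$ be the denominator in Eq.~\eqref{eq:g} divided by $\mu(s,u)$. For the test configuration, $u=\sigma_F$ is useful unless one of the following events occurs.
\begin{enumerate}
\item[(a)] $\imath(A\cup S;F)>K$. This has probability at most $\delta$.
\item[(b)] $\mu(x|s,u)<\delta\mu(x|s)$. Summing this inequality against $\mu(s,u)$ bounds its probability by $\delta$.
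\item[(c)] $\hat\mu(x,s,u)<\mu(x,s,u)/2$. Its $\mathbb P^*$-probability is at most $2\E\|\mu WV-\mu W\|_{A\cup S\cup F}\le2\eta$, by Lemma~\ref{lem:prod}.
\item[(d)] $\rho(s,u)>2$. This event depends on $\sigma$ only through $S\cup F$, so removing the tilt changes its probability by at most $\Delta(W|S\cup F)\le\eta$. Without the tilt, its probability is at most the mean of $|\rho-1|$, which is $\Delta(WV|S\cup F)\le2\eta$ by Lemma~\ref{lem:prod}.
\end{enumerate}
Together these events have $\mathbb P^*$-probability at most $2\delta+5\eta$.

\emph{Step 3: many training environments do the same.} Under $\mathbb P^*$, the law of $\sigma_F$ given $(x,s,W,V)$ is $\mu(\cdot|x,s)$. By Markov's inequality, outside an event of probability $4\delta+10\eta$, the useful values carry at least half of this conditional law. By the first condition in Eq.~\eqref{eq:useful}, they then have $\mu$-mass at least $2^{-K-1}$. Chebyshev's inequality shows that at least $n2^{-K-2}$ of the $u^i$ are useful, except with further probability $2^{K+3}/n\le\delta$. In that case,
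\[
G(x|s)\ge n2^{-K-4}\delta\,W(x,s)\mu(x|s)\ge2^K\delta^{-2}\,W(x,s)\mu(x|s).
\]
The test pair is then light unless $\imath(A;O|S)>K$. Therefore $\mathbb P^*(\text{heavy})\le6\delta+10\eta$, and Eq.~\eqref{eq:heavy} gives the claim.
\end{proof}

\noindent\textit{Remark.} The coefficient of $\eta$ does not depend on $n$ or $K$. A union bound over candidates would lose this property, and the procedure could not be iterated.

\section{Information criterion for local generation}\label{sec:main}

Consider a family of distributions~\eqref{eq:gibbs}, one for each $L$, with $d$ and $q$ fixed. A quantity is \emph{polylogarithmic} if it is at most $C\log^C(L/\varepsilon)$ for all $L$ and all $0<\varepsilon<1/2$, where $C$ depends only on the family. \emph{Quasi-polynomial} means exponential in such a quantity.

\begin{theorem}\label{thm:main}
Characterization of local multiscale generation.---The following are equivalent.
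\begin{enumerate}
\item[(i)] $K(\varepsilon)$ is polylogarithmic.
\item[(ii)] For every mask there are multiscale networks with error at most $\varepsilon$ and polylogarithmic width and range.
\item[(iii)] For every mask there are flow cascades with error at most $\varepsilon$ whose number of channels, radius and Lipschitz constant are polylogarithmic.
\item[(iv)] For every mask, networks with expected error at most $\varepsilon$, polylogarithmic width and constant range can be computed in quasi-polynomial time from the action, the observed spins and independent samples of $\mu$.
\end{enumerate}
For $d=2$, the four statements obtained by replacing $K$ with $K^\diamond$, and every mask with the empty mask, are also equivalent to one another.
\end{theorem}

We prove sufficiency in Secs.~\ref{ssec:any} and \ref{ssec:plane} and necessity in Sec.~\ref{ssec:nec}, and then combine the results.

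\subsection{Construction in any dimension}\label{ssec:any}

\begin{theorem}\label{thm:any}
Learning a generator from block information.---There is $a=a(d)\ge1$ with the following property. Let $\delta=\varepsilon L^{-a}$, let a bound $K\ge K(\delta)$ be given, and define $n,N$ by Eq.~\eqref{eq:n}. From the action, $mn$ samples, a mask $M$ and a value $\sigma_M$, one can compute in time $N^{O(\log L)}$ a network of width $O(\log N)$ and range $O(1)$. Its error, averaged over training and an independent $\sigma_M\sim\mu$, is at most $\varepsilon$. Its tables have total size $N^{O(1)}$, and each output costs $O(L^d\log N)$ operations.
\end{theorem}

The first step is to build the block variables.

\begin{proposition}\label{prop:cube}
Weights for cubes.---For every dyadic cube $c$ of side $2^k\le L/8$ and every $S\subset3c$, there is a weight $w_{c,S}$ reading $c\cup S$ such that
\begin{equation}\label{eq:cube}
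\Delta\big(w_{c,S}\,\big|\,S\cup(\Omega\setminus3c)\big)\le L^{4d+5}\delta .
\end{equation}
For each $\sigma_S$, it is nonzero on at most $N$ patterns $\sigma_{c\setminus S}$. These patterns and their weights can be listed in time $N^{O(k+1)}$.
\end{proposition}

\begin{proof}
Reserve a separate batch of $n$ samples for each $k$. We construct the weights by induction, with a bound $\epsilon_k$ on the left side of Eq.~\eqref{eq:cube}. For $k=0$, take $w=1$ and $\epsilon_0=0$.

Let $k\ge1$. Given a set $P$ and distinct dyadic cubes $c_1,\dots,c_p$ of side $2^{k-1}$, their \emph{filling from} $P$ is the product of fresh independent weights
\[
\prod_{j=1}^pw_{c_j,S_j},\qquad S_j=3c_j\cap(P\cup c_1\cup\dots\cup c_{j-1}).
\]
The set $O_j=S_j\cup(\Omega\setminus3c_j)$ contains $P$ and every site read by an earlier factor. By Lemma~\ref{lem:prod} with $w_0=1$, the filling has error at most $p\epsilon_{k-1}$ on $P\cup(\Omega\setminus\bigcup_j3c_j)$.

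Now set
\[
A=c\setminus S,\qquad O=S\cup(\Omega\setminus3c),\qquad F=\Omega\setminus5c .
\]
Let $W$ be the filling of the $2^d$ children of $c$ from $S$. The triples of these children lie in $3c$. Let $V$ be the filling of the cubes of side $2^{k-1}$ in $5c\setminus c$ from $c\cup S\cup F$. The error hypotheses of Proposition~\ref{prop:short} then hold with $\eta=10^d\epsilon_{k-1}$. Its information hypotheses hold because $A\subset c$ is separated from $\Omega\setminus3c$, and $A\cup S\subset3c$ is separated from $F$.

Let $w_{c,S}$ be the output of Algorithm~1. We may take $\epsilon_k=21\cdot10^d\epsilon_{k-1}+13\delta$, so that
\[
\epsilon_k\le(21\cdot10^d)^k\delta\le L^{4d+5}\delta .
\]
For given $s$ and $u^i$, the product $WV$ is nonzero on at most $N^{10^d}$ configurations. One query thus needs $N^{O(1)}$ queries at the preceding scale and $N^{O(1)}$ evaluations of the action. Since $N\ge L$, the time bound follows.
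\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
\emph{Step 1: a path of effective distributions.} Color the dyadic cubes of each size by the parities of their positions. There are $2^d$ colors, and touching cubes of equal size have different colors. Rank cubes by decreasing size and then by color.

Let $\cP$ be a partition of $\Omega$ into dyadic cubes of sides $2^k$ and $2^{k-1}$. For $c\in\cP$, let $S_c$ consist of the sites of $3c$ that lie in $M$ or in a cube of $\cP$ of earlier rank. Define
\begin{equation}
\mu_{\cP}=\mu\prod_{c\in\cP}w_{c,S_c},
\end{equation}
using one independent weight for each pair $(c,S)$, shared among all partitions. We begin with the partition into cubes of side $L/8$ and split cubes one at a time, finishing each size before the next. The last partition consists of single sites, and there $\mu_\cP=\mu$.

\emph{Step 2: one split has a local effect.} Let $\cP'$ arise from $\cP$ by splitting a cube $c_0$ of side $2^k$. Select all cubes of $\cP$ within distance $2^k$ of $c_0$. Then repeatedly select every cube that is within distance $2^k$ of, and has later rank than, an already selected cube other than $c_0$. Let $U$ be the union of the selected cubes. There are only $2^{d+1}$ ranks, so $U$ has diameter $O(2^k)$.

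In both partitions, the construction guarantees two properties:
\begin{itemize}
\item If $c$ lies outside $U$, no earlier cube inside $U$ meets $3c$. Its factor therefore reads $M\cup(\Omega\setminus U)$ and is the same for $\cP$ and $\cP'$.
\item If $c$ lies inside $U$, every cube outside $U$ that meets $3c$ has earlier rank. Therefore $S_c\cup(\Omega\setminus3c)$ contains $M\cup(\Omega\setminus U)$. It also contains every other cube of earlier or equal rank.
\end{itemize}
Let $w_0$ be the product of the outside factors, and list the inside factors by rank. Lemma~\ref{lem:prod} compares each of $\mu_\cP$ and $\mu_{\cP'}$ with $\mu w_0$. Since $U$ contains $O(1)$ cubes,
\begin{equation}\label{eq:split}
\E\|\mu_\cP-\mu_{\cP'}\|_{M\cup(\Omega\setminus U)}=O(L^{4d+5}\delta).
\end{equation}

\emph{Step 3: the sampler.} At this split, resample $\sigma_{U\setminus M}$ with probability proportional to the product of the inside weights of $\cP'$ and the bond factors meeting $U$. If this product vanishes identically, make a fixed default choice. Call the resulting kernel $H$. It preserves $\mu_{\cP'}$ and ignores the old values on $U\setminus M$. Hence
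\[
\|\mu_\cP H-\mu_{\cP'}\|_\Omega\le\|\mu_\cP-\mu_{\cP'}\|_{M\cup(\Omega\setminus U)} .
\]
The sampler starts with the same operation for the first partition, with $U=\Omega$ and $\sigma_M\sim\mu$. This initial step has expected $\ell^1$ error at most $\E\|\mu-\mu_\cP\|_M\le8^dL^{4d+5}\delta$, again by Lemma~\ref{lem:prod}.

Markov kernels contract the $\ell^1$ norm, and there are at most $L^d$ splits. The joint law of $\sigma_M$ and the output is thus within expected distance $O(L^{5d+5}\delta)$ of $\mu$. This is at most $\varepsilon$ for a suitable $a(d)$. Because $\sigma_M$ never changes, this joint total variation distance equals the averaged conditional error.

\emph{Step 4: width, range and cost.} Fix $\sigma_M$. Represent each cube by the index of its pattern in its list, which takes $O(\log N)$ bits. Its spins are determined by this label and by the spins of touching cubes of earlier rank. As there are boundedly many ranks, they are determined by $O(1)$ nearby labels. By the first property in Step~2, a move does not alter the meaning of labels outside $U$.

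Each move is therefore a node, attached to $c_0$, that reads and writes $O(\log N)$ bits within distance $O(2^k)$. The initial step is one further node at the top scale. Schedule the splits of each size in $O(1)$ rounds, with the moves in one round too far apart to interact. Influence then spreads by $O(2^k)$ at scale $2^k$, and summing over finer scales gives range $O(1)$.

Each table has $N^{O(1)}$ entries and is computed with $N^{O(1)}$ queries to Proposition~\ref{prop:cube}. Drawing from it takes $O(\log N)$ operations by binary search.
\end{proof}

\noindent\textit{Remark 1.} In terms of the labels, each $\mu_\cP$ is a product of factors that involve $O(1)$ neighboring blocks. The effective actions therefore have bounded range at every scale. Since Eq.~\eqref{eq:split} is symmetric, the moves can also be run from fine to coarse with the same error bound. They form an RG transformation that is local in both directions.

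\noindent\textit{Remark 2.} For $M=\emptyset$, every set $S$ in the proof is a union of cubes of the size of $c$ inside $3c$. Plain generation needs the information bound only for these regular sets.

\subsection{Construction in the plane without conditioning}\label{ssec:plane}

In the plane, regions can be separated by curves that meet only at points. The list for one curve then need not depend on the patterns chosen for its neighbors.

\begin{theorem}\label{thm:plane}
Learning a generator from diagonal information.---Let $d=2$ and $\delta=\varepsilon L^{-15}$. Let a bound $K\ge K^\diamond(\delta)$ be given, and define $n,N$ by Eq.~\eqref{eq:n}. From the action and $2mn$ samples, one can compute in time $N^{O(1)}$ a network for $\mu$ with expected error at most $\varepsilon$, width $O(\log N)$ and range $O(1)$. Each output costs $O(L^2\log N)$ operations.
\end{theorem}

\begin{proof}
\emph{Step 1: geometry.} Since $G_{j+2}\subset G_j$, a segment $f$ of level $i$ satisfies
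\[
D_f\cap\bigcup_{l\ge i-1}G_l=f .
\]
Another segment of level at least $i-1$ can thus meet $D_f$ only by containing $f$. Let $\cP_j$ consist of the segments that are maximal under inclusion among those of levels $2,\dots,j$. For $f\in\cP_j$ of level $i$, we obtain:
\begin{enumerate}
\item[(G1)] $D_f$ misses every other member of $\cP_j$ of level at least $i$.
\item[(G2)] $D_f$ misses $G_l$ whenever $l\in\{j-1,j\}$ and $l\ne i$.
\end{enumerate}
Suppose that each segment $f$ has a weight reading $f$. By (G1), Lemma~\ref{lem:prod} applies to members of $\cP_j$ listed by decreasing level, with the sets $\Omega\setminus D_f$.

\emph{Step 2: weights for segments.} Use one batch of samples per level, and put $w_e=1$ at levels zero and one. For $e$ of level $j\ge2$, apply Algorithm~1 with
\[
A=e,\qquad S=\emptyset,\qquad O=F=\Omega\setminus D_e .
\]
Let $W$ be the product of weights for the two halves of $e$, which have level $j-2$. Let $V$ be the product of weights for the other members of $\cP_j$ inside $D_e$. All these factors are fresh independent copies. Their diamonds lie in $D_e$, and those belonging to $V$ avoid $e$ by (G2). Comparing areas shows that at most $2^{j-i}$ factors have level $i$.

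Let $\epsilon_j$ be the largest value of $\Delta(w_e|\Omega\setminus D_e)$ at level $j$, and let $t_j$ be the number of calls needed to produce one such weight. Proposition~\ref{prop:short} gives
\[
\epsilon_j\le21\sum_{i<j}2^{j-i}\epsilon_i+13\delta,\qquad t_j\le1+\sum_{i<j}2^{j-i}t_i .
\]
By induction, $\epsilon_j\le64^j\delta\le L^{12}\delta$ and $t_j\le8^j\le L^6$.

Each call takes polynomial time. Indeed, $W$ has at most $qN^2$ candidates, and $e$ cuts $D_e$ into two right isosceles triangles. Bisect these recursively along their altitudes. The altitudes that contain sites are exactly the segments in $V$, and no bond crosses a cut between lattice sites. The weighted partition function of a triangle is therefore a sum, over at most $N$ patterns on its altitude, of products of those of its two halves. Each side lies along $e$, the boundary of $D_e$, or an earlier altitude, so only $N^{O(1)}$ boundary conditions occur. Dynamic programming evaluates Eq.~\eqref{eq:g} in time $L^2N^{O(1)}$.

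\emph{Step 3: the sampler.} Fix one independent weight for every segment, and define
\[
\mu_j=\mu\prod_{e\in\cP_j}w_e,\qquad\nu_j=\mu\prod_{e\text{ of level }j}w_e .
\]
In particular, $\mu_1=\mu$. For $l\in\{j-1,j\}$, apply Lemma~\ref{lem:prod} with the factors of level $l$ as $w_0$. By (G1) and (G2), and since $\cP_j$ has at most $L^2$ members, $\E\|\mu_j-\nu_l\|_{G_l}\le L^{14}\delta$. Consequently,
\begin{equation}\label{eq:planar}
\E\|\mu_j-\mu_{j-1}\|_{G_{j-1}}\le2L^{14}\delta\qquad(2\le j\le J).
\end{equation}
The same lemma with $O=\emptyset$ bounds the mean deviation of the total mass of $\mu_J$ from one by $L^{14}\delta$.

Draw $\sigma_{G_J}$ from the normalized marginal of $\mu_J$. For $j=J,\dots,1$, draw $\sigma_{G_{j-1}}$ from $\mu_j(\cdot|\sigma_{G_j})$ and discard all other spins. Undefined laws are replaced by default choices, face by face. This kernel maps the $G_j$-marginal of $\mu_j$ to its $G_{j-1}$-marginal. The grid $G_0$ contains every site, so Eq.~\eqref{eq:planar} bounds the expected total variation error by $JL^{14}\delta\le\varepsilon$.

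The kernel factorizes over the faces of $G_j$. In each face it draws the central spin and the labels of four half-diagonals, given four corner spins and the labels of four sides. We let it also copy the corner spins, and attach it to a nearby dyadic square of side $2^{\lfloor j/2\rfloor}$. The top grid has only four faces. This gives the stated width, range and sampling cost. The tables are computed by the dynamic program of Step~2.
\end{proof}

\subsection{Necessity of the information bounds}\label{ssec:nec}

\begin{theorem}\label{thm:nec}
Information carried by a network.---Suppose that networks of width $b$ and range $r$ have error at most $\varepsilon$ for the mask $S$. Then, for separated $A,C$,
\begin{equation}\label{eq:nec}
\mu\big\{\imath(A;C|S)>B+1+2\log(1/\varepsilon)\big\}\le4\varepsilon
\end{equation}
with $B=O(r^db\log L)$. For $d=2$, the same bound holds with $A=e$ and $C=\Omega\setminus D_e$, for every segment $e$ of level at least two.
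\end{theorem}

We use the following elementary estimate.

\begin{lemma}\label{lem:latent}
Latent variables bound information.---Suppose that the law of $(\sigma_A,\sigma_C)$ given $\sigma_S$ is, on average over $\sigma_S$, within total variation distance $\varepsilon$ of a mixture of at most $2^B$ product laws. Then Eq.~\eqref{eq:nec} holds.
\end{lemma}

\begin{proof}
Fix $\sigma_S$. Denote the conditional law by $p(x,y)$ and the mixture by $\pi(x,y)$, with mixture label $z$. Then
\[
\pi(x,y)=\sum_z\pi(x|z)\pi(z,y)\le2^B\alpha(x)\pi(y),\qquad\alpha(x)=2^{-B}\sum_z\pi(x|z),
\]
and $\alpha$ has mass at most one. The event $p(x,y)>2\pi(x,y)$ has $p$-probability at most twice the total variation distance. Each of the events $p(x)<\varepsilon\alpha(x)$ and $p(y)<\varepsilon\pi(y)$ has probability at most $\varepsilon$. Outside these three events, $p(x,y)\le2^{B+1}\varepsilon^{-2}p(x)p(y)$. Averaging over $\sigma_S$ finishes the proof.
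\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
In a Bayesian network, $\sigma_A$ and $\sigma_C$ are independent given all their common ancestors. By Lemma~\ref{lem:latent}, it suffices to show that these ancestors occupy $O(r^d)$ cubes at each of the $m+1$ scales.

A cube of side $2^k$ carrying a common ancestor is within distance $r2^k$ of both sets. For sets separated as in Definition~\ref{def:K}, this forces $\ell/3\le(2r+1)2^k$. All such cubes then lie in one region of side $O(r2^k)$. For a segment, the distance from a point of $e$ to $\Omega\setminus D_e$ is at least a constant times its distance to the nearer endpoint. All such cubes then lie within $O(r2^k)$ of one of the two endpoints.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under (i), $\log N$ is polylogarithmic, so Theorem~\ref{thm:any} gives (iv). Choosing an outcome of training whose error is at most the mean gives (ii). Theorem~\ref{thm:nec}, applied with $\varepsilon/4$ to every mask, shows that (ii) implies (i). By Proposition~\ref{prop:flow}, the networks constructed under (i) yield (iii), and (iii) implies (ii). For the planar statement, use Theorem~\ref{thm:plane} and the last assertion of Theorem~\ref{thm:nec} with $S=\emptyset$.
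\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Long-range order carried by a latent variable}

Suppose that the Gibbs distribution $\mu$ is a mixture of $2^B$ laws, each of which mixes strongly in the following sense. Under any conditioning, the spins on two sets at distance $D$ are within total variation distance $L^{O(1)}e^{-D/\xi}$ of being independent, where $\xi\ge1$. This is a discrete analogue of the conditionally local data of Ref.~\cite{MA}.

If $\ell$ exceeds a sufficiently large multiple of $\xi\log(L/\delta)$, apply Lemma~\ref{lem:latent} with the mixture label. For smaller $\ell$, use $\sigma_A$ itself as the label. For fixed $q$, this gives
\[
K(\delta)\le B+O\big(\xi^d\log^d(L/\delta)\big).
\]
The algorithm need not be told the latent variable, and local predictability of that variable is not assumed.

\subsection{Critical ferromagnets in arbitrary fields}

Consider a planar Ising ferromagnet whose couplings are at most the critical coupling, in external fields of arbitrary signs and sizes. We show that $K(\delta)=O(1)$ uniformly in $\delta$.

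Surround the cube in Definition~\ref{def:K} by an annulus of width $\lfloor\ell/4\rfloor$. Let $Z(\alpha,\beta)$ be its partition function with inner and outer spins $\alpha,\beta$, treating observed spins in the annulus as infinite fields. Marginalization preserves log-supermodularity \cite{KR}, so
\[
1\le\frac{Z(\alpha,\beta)Z(-,-)}{Z(\alpha,-)Z(-,\beta)}\le\frac{Z(+,+)Z(-,-)}{Z(+,-)Z(-,+)}=:e^T .
\]
The conditional law of $(\sigma_A,\sigma_C)$ is thus proportional to a product law times a function with values in $[1,e^T]$. Hence $2^{\imath(A;C|S)}\le e^{2T}$.

Contract the inside to one spin $o$ and the outside to one spin $v$. For a suitable field at $o$, changing $\sigma_v$ from minus to plus changes the mean of $\sigma_o$ by $2\tanh(T/4)$. Ding, Song and Sun proved that, on every finite ferromagnetic graph, this change is largest when all fields vanish \cite{DSS}. Therefore $\tanh(T/4)$ is at most the zero-field random-cluster probability that $o$ is connected to $v$.

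At criticality, an annulus of fixed aspect ratio contains a dual circuit with probability bounded below, uniformly in its size and boundary conditions \cite{DST}. Smaller couplings only increase this probability, and bounded $\ell$ is covered by the finite-energy property. Thus $T=O(1)$. In higher dimensions, the same argument applies whenever the corresponding connection probability stays away from one.

\subsection{Local actions with no polylogarithmic generator}

For $d=3$, take uncoupled planar Ising layers at a fixed, sufficiently low temperature and zero field. The Peierls argument gives a correlation of at least $1/2$ between any two spins in the same layer. For $d=2$, take independent uniform rows that are constrained to be constant.

Let $A$ consist of $L/4$ consecutive sites on a line perpendicular to the layers, and let $C$ be its translate by $L/2$ along them. Then $\imath(A;C)$ is a sum of $L/4$ independent terms with means bounded below by a positive constant and with bounded variances. It exceeds a constant times $L$ with probability tending to one. By Theorem~\ref{thm:nec}, every network with error at most $1/8$ has $r^db$ at least of order $L/\log L$. Locality and translation invariance of the action are therefore not sufficient, whichever block variables are chosen.

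\section{Discussion}\label{sec:disc}

For finite-spin nearest-neighbor actions, the existence of local multiscale generators is decided by an information bound on the data. The locality of the effective actions and the existence of suitable latent variables, which are hypotheses for the flow of Ref.~\cite{MA}, are consequences of this bound for the RG constructed here. Existence also implies learnability in quasi-polynomial time. The training samples play a real role: without them, the case $K=0$ would already include finding the unique solution of an arbitrary planar constraint system.

The results have limitations. Our block variables are nonlinear and learned, so we do not show that the Polchinski path itself is local. The converse for flows assumes local upsampling and does not literally cover the sharp cosine-transform interpolation used in RGFM. The tables can have quasi-polynomial size, and the exponents are far from practical. Whether small neural networks can replace the tables is a separate question.

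Two problems remain in dimensions three and higher. The block information characterizes generation for all masks, but for the empty mask alone we prove only that it is sufficient. It is also open whether training can be made polynomial when this information is logarithmic, as it is in the plane.

\appendix
\section{Conversion between networks and flows}

\begin{proposition}\label{prop:flow}
Networks and flow cascades.---Each of the following conversions adds at most $\varepsilon$ to the error.
\begin{enumerate}
\item[(a)] A cascade with parameters $h,r,\lambda$ yields a network of width $O(hp)$ and range $O(rp)$, where $p=O((\lambda+1)\log L+\log(h/\varepsilon))$.
\item[(b)] A network of width $b$ constructed in Theorem~\ref{thm:any} or \ref{thm:plane} yields a cascade with $O(b)$ channels, constant radius and Lipschitz constant $O(b\log^{3/2}(bL/\varepsilon))$.
\end{enumerate}
\end{proposition}

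\begin{proof}
(a) With probability at least $1-\varepsilon$, all Gaussian inputs have modulus at most $R=O(\sqrt{\log(hL/\varepsilon)})$. By Gr\"onwall's inequality, one stage multiplies both $1+\|\phi\|_\infty$ and the distance between two solutions by at most $e^\lambda$.

Replace each stage by its $p$-th Picard iterate. This iterate reads only cubes within $rp$ steps. From the initial value $\phi$, its error is at most
\[
(1+\|\phi\|_\infty)\sum_{i>p}\frac{\lambda^i}{i!}\le2^{-p}e^{2\lambda}(1+\|\phi\|_\infty).
\]
Store the Gaussian inputs and the result of each stage as nodes, keeping $p$ binary digits on each side of the point. For $p$ as stated, with a large enough constant, no overflow occurs on the above event. The accumulated error is at most $2^{-p}e^{O((\lambda+1)m)}(1+R)<1/2$. Taking signs recovers the spins, and summing $O(rp2^k)$ over finer scales gives the range.

(b) These networks have $O(1)$ rounds per scale. Each node reads $O(b)$ nearby bits from the same or the preceding scale, so the required bits can be copied from the parent cube. Consider a node with law $\pi(z|\alpha)$, where its value $z$ and its input $\alpha$ are strings of signs. Give it fresh Gaussian channels $\zeta$. The flow-matching velocity \cite{lipman} for the path $(1-t)\zeta+tz$ is
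\[
v(\phi,\alpha,t)=\frac{\bar z(\phi,\alpha,t)-\phi}{1-t},
\]
where $\bar z$ is the mean of $z$ under the law proportional to $\pi(z|\alpha)\exp[t\,z\cdot\phi/(1-t)^2]$. We have $\|\bar z\|_\infty\le1$. Its derivative in $\phi$ is $t(1-t)^{-2}$ times a covariance matrix with entries bounded by one, so $\bar z$ is $b(1-t)^{-2}$-Lipschitz.

For real input channels $\alpha$, replace $\bar z$ by
\[
\min\big(1,\,2\min_i|\alpha_i|\big)\;\bar z(\phi,\operatorname{sign}\alpha,t).
\]
This function is $2$-Lipschitz in $\alpha$. It agrees with the intended one whenever the inputs are within $1/2$ of their signs.

Stop the flow at $t=1-\theta$, where $\theta^{-1}$ is a sufficiently large multiple of $\sqrt{\log(bL/\varepsilon)}$. The result has the law of $\theta\zeta+(1-\theta)z$. Coupling the nodes in order, a Gaussian tail bound shows that all of them are within $1/2$ of the network's values with probability at least $1-\varepsilon$. Finally, run the rounds in consecutive subintervals of unit time, with the other channels frozen. The Lipschitz constant is $O(b\theta^{-3})$, as claimed.
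\end{proof}

\begin{thebibliography}{99}
\bibitem{guth} F. Guth, S. Coste, V. De Bortoli, and S. Mallat, Wavelet score-based generative modeling, NeurIPS (2022).
\bibitem{marchand} T. Marchand, M. Ozawa, G. Biroli, and S. Mallat, Multiscale data-driven energy estimation and generation, Phys. Rev. X \textbf{13}, 041038 (2023).
\bibitem{MA} K. Masuki and Y. Ashida, Renormalization group flow matching for scalable local generative modeling, arXiv:2608.23696.
\bibitem{lipman} Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le, Flow matching for generative modeling, ICLR (2023).
\bibitem{EFS} A. C. D. van Enter, R. Fern\'andez, and A. D. Sokal, Regularity properties and pathologies of position-space renormalization-group transformations, J. Stat. Phys. \textbf{72}, 879 (1993).
\bibitem{DS} R. L. Dobrushin and S. B. Shlosman, Completely analytical interactions: Constructive description, J. Stat. Phys. \textbf{46}, 983 (1987).
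\bibitem{FY} W. Feng and Y. Yin, On local distributed sampling and counting, PODC (2018).
\bibitem{MOS} F. Martinelli, E. Olivieri, and R. H. Schonmann, For 2-D lattice spin systems weak mixing implies strong mixing, Commun. Math. Phys. \textbf{165}, 33 (1994).
\bibitem{hu1} F. Hu, G. Liu, Y. F. Zhang, and X. Gao, Local diffusion models and phases of data distributions, arXiv:2508.06614.
\bibitem{hu2} F. Hu \emph{et al.}, Learning and generating mixed states prepared by shallow channel circuits, arXiv:2604.01197.
\bibitem{KJR} M. Koch-Janusz and Z. Ringel, Mutual information, neural networks and the renormalization group, Nat. Phys. \textbf{14}, 578 (2018).
\bibitem{leng} P. M. Lenggenhager \emph{et al.}, Optimal renormalization group transformation from information theory, Phys. Rev. X \textbf{10}, 011037 (2020).
\bibitem{chen} Y.-H. Chen, Renormalization group and long-range conditional mutual information in hierarchical models, arXiv:2609.02141.
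\bibitem{LN} M. Levin and C. P. Nave, Tensor renormalization group approach to two-dimensional classical lattice models, Phys. Rev. Lett. \textbf{99}, 120601 (2007).
\bibitem{vidal} G. Vidal, Class of quantum many-body states that can be efficiently simulated, Phys. Rev. Lett. \textbf{101}, 110501 (2008).
\bibitem{bal} M. Bal, M. Mari\"en, J. Haegeman, and F. Verstraete, Renormalization group flows of Hamiltonians using tensor networks, Phys. Rev. Lett. \textbf{118}, 250602 (2017).
\bibitem{ferris} A. J. Ferris, Unbiased Monte Carlo for the age of tensor networks, arXiv:1507.00767.
\bibitem{huggins} W. Huggins, C. D. Freeman, M. Stoudenmire, N. M. Tubman, and K. B. Whaley, Monte Carlo tensor network renormalization, arXiv:1710.03757.
\bibitem{NLS} C. A. Naesseth, F. Lindsten, and T. B. Sch\"on, Nested sequential Monte Carlo methods, ICML (2015).
\bibitem{VG} E. Veach and L. J. Guibas, Optimally combining sampling techniques for Monte Carlo rendering, SIGGRAPH (1995).
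\bibitem{wyner} A. D. Wyner, The common information of two dependent random variables, IEEE Trans. Inf. Theory \textbf{21}, 163 (1975).
\bibitem{CD} S. Chatterjee and P. Diaconis, The sample size required in importance sampling, Ann. Appl. Probab. \textbf{28}, 1099 (2018).
\bibitem{KR} S. Karlin and Y. Rinott, Classes of orderings of measures and related correlation inequalities I, J. Multivariate Anal. \textbf{10}, 467 (1980).
\bibitem{DSS} J. Ding, J. Song, and R. Sun, A new correlation inequality for Ising models with external fields, Probab. Theory Relat. Fields \textbf{186}, 477 (2023), Theorem 1.1.
\bibitem{DST} H. Duminil-Copin, V. Sidoravicius, and V. Tassion, Continuity of the phase transition for planar random-cluster and Potts models with $1\le q\le4$, Commun. Math. Phys. \textbf{349}, 47 (2017).
\end{thebibliography}

\end{document}
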